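# The Price of Collective Stability: A Trichotomy for Templated Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds for learning from one large structured example rely on *collective stability*: changing one input should move the predicted marginals only slightly in 1-norm. A constant predictor is perfectly stable, so we ask how stable inference can be when it must also come within $\epsilon n$ of the optimal energy on $n$ nodes. We answer this for every finite set of clique templates on graphs of bounded degree. The best possible stability is $O(1)$, or $\Theta(1/\epsilon)$, or $\sqrt{n/\epsilon}$ up to logarithmic factors, and nothing else occurs. The last case coincides with the known NP-hardness condition for MAP inference, although our lower bound holds regardless of computational cost. In that case strongly convex regularization is nearly optimal. In the other cases, MAP inference under a small, shared random tilt is optimal. Relaxing to the local polytope always removes the dependence on $n$, at a worst-case price of $\exp(\tilde\Theta(1/\epsilon))$.

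## 1. Introduction

A structured predictor labels many interdependent variables at once, and its training set is often a single network or scene. London et al. (2013) introduced collective stability to analyze this setting. A predictor has collective stability $\beta$ if changing one input moves its whole output by at most $\beta$ in 1-norm. Their bounds contain a term of order $\beta/\sqrt n$. For templated models, they obtain $\beta=O(1/\sqrt\kappa)$ from a regularizer that is $\kappa$-strongly convex in the 1-norm.

This stability has a cost. The marginal polytope has 1-norm diameter at least $2n$, so such a regularizer varies by at least $\kappa n^2/2$, whereas the energy varies by $O(n)$. In particular, the negative entropy has modulus $O(1/n)$ on this polytope. Limiting the regularizer's range to $\epsilon n$ turns the guarantee into $\beta=O(\sqrt{n/\epsilon})$, for which $\beta/\sqrt n$ does not vanish. We ask whether any other method does better: *how collectively stable can accurate inference be?*

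Our contributions are as follows. We show that the answer depends on the templates through one relation on pairs of labels, which sorts all template sets into three classes (Theorem 1). When the templates cannot force two nodes to disagree, we give an inference rule with stability $O(1/\epsilon)$. This is optimal unless the templates cannot couple nodes at all. When they can force disagreement, no rule beats $\sqrt{n/\epsilon}$ by more than a polylogarithmic factor. We then give nearly matching bounds on the exponent of the optimal stability of relaxed inference. Finally, we derive a single-example risk bound for the stable classes, and show that exact marginal inference in Ising models cannot even be approximated by a stable predictor.

## 2. Preliminaries

Let $\mathcal Y$ be a set of $k$ labels. A *template set* $\mathcal T$ is a finite set of functions $f:\mathcal Y^{r_f}\to[0,1]$, with $r_f\le r$. A *model* has $n$ nodes and a list $\mathcal Q$ of cliques. Each clique $q$ applies a template $f_q$ to a tuple of nodes; repetitions are allowed in the list and in the tuples. The *degree* is the largest number of cliques containing one node.

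An input $x\in[0,1]^{\mathcal Q}$ sets the strength of each clique, giving the energy
$$E_x(y)\triangleq\sum_{q\in\mathcal Q}x_qf_q(y_q),\qquad y\in\mathcal Y^n .$$
MAP inference minimizes $E_x$. The *marginal polytope* $\mathcal M$ consists of the vectors of node and clique marginals of distributions on $\mathcal Y^n$. The energy extends linearly to $\mathcal M$.

**Definition 1.** A map $h:[0,1]^{\mathcal Q}\to\mathcal M$ is *$\epsilon$-accurate* if $E_x(h(x))\le\min E_x+\epsilon n$ for all $x$. A map has *collective stability* $\beta$ if $\|h(x)-h(x')\|_1\le\beta$ whenever $x,x'$ differ in one coordinate. Let $\beta^*_\Delta(n,\epsilon)$ be the infimum of those $\beta$ for which every model with $n$ nodes and degree at most $\Delta$ has an $\epsilon$-accurate map with collective stability $\beta$.

We write $d_H$ for Hamming distance. Positive constants $c,C$ depend only on $\mathcal T$ and $\Delta$, and may change between lines. An *expander* is a graph in which every set $S$ of at most half the vertices has at least $|S|$ boundary edges. Expanders of every size exist with degree bounded by an absolute constant.

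## 3. Related Work

Later work on collective stability gives PAC-Bayesian bounds under weaker stability conditions (London et al., 2014; 2016) and studies the convexity moduli of particular free energies (London et al., 2015). We instead optimize stability over all inference maps.

The closest results concern algorithmic *sensitivity* and Lipschitz continuity, which measure the earth mover's distance between output distributions (Varma & Yoshida, 2021; Kumabe & Yoshida, 2023). For minimum $s$–$t$ cut, Varma & Yoshida obtain additive error and average sensitivity $O(n^{2/3})$. Liu et al. (2024) obtain a $(1+o(1))$-approximation with additive error $O(\lambda_2)$ and pointwise Lipschitz constant $O(n/\lambda_2)$, where $\lambda_2$ is the algebraic connectivity. Our Theorem 2 gives additive error $\eta$ with Lipschitz constant $O(n/\eta)$, for every $\eta$ and every template set on the tractable side of the dichotomy of Thapper & Živný (2016).

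Fleming & Yoshida (2024) use probabilistically checkable proofs to prove polynomial lower bounds on sensitivity. Yoshida & Zhang (2026) prove $\Omega(n)$ for Max-Cut, and Wang & Yoshida (2026) prove stability dichotomies for Boolean constraint satisfaction. These lower bounds do not transfer to marginals, since distant distributions can have equal marginals. Indeed, marginals always admit stability $O(\sqrt{n/\epsilon})$.

We borrow cores and expressibility from the theory of valued constraints. Lemmas 1 and 2 are essentially known there (Huber et al., 2014; Thapper & Živný, 2016), and our relation on label pairs resembles the graph of Kolmogorov & Živný (2013). Our inference rule is a form of perturb-and-MAP (Papandreou & Yuille, 2011). Its analysis extends the monotonicity of parametric submodular minimization (Topkis, 1978) to templates with no given order. Section 6 draws on local algorithms for linear programs (Kuhn et al., 2006) and on the encoding of linear equations in the local polytope (Průša & Werner, 2015).

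## 4. Expressible Potentials

In this section, we define the three classes and prove two supporting lemmas. An *energy* is any nonnegative combination of templates applied to tuples of nodes, plus a constant. Fix an inclusion-minimal set $D\subseteq\mathcal Y$ such that every energy has a $D$-valued minimizer.

A function on $D^s$ is *expressible* if it arises from an energy, restricted to $D$, by clamping some nodes to labels and minimizing over others. Expressible functions are closed under nonnegative combinations, clamping and minimization.

**Definition 2.** For labels $a\ne b$ and $c\ne d$ in $D$, write $(a,b)\sim(c,d)$ if some expressible binary function has exactly the minimizers $(a,c)$ and $(b,d)$. The template set is *decoupled* if $\sim$ is empty, *frustrated* if $(a,b)\sim(b,a)$ for some pair, and *aligned* otherwise.

The relation $\sim$ is symmetric. It is also transitive: add two witnesses and minimize over the shared variable. Call a pair *active* if it is related to some pair. Then $\sim$ is an equivalence relation on active pairs, and $(a,b)\sim(c,d)$ implies $(b,a)\sim(d,c)$. For every active pair, $\{a,b\}$ is the set of minimizers of an expressible unary function.

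**Lemma 1.** *There are a group $A$ of permutations of $D$ that preserve every template on $D$, and an energy $\Phi\ge0$ with node set $D$, whose zeros in $D^D$ are exactly the elements of $A$.*

*Proof.* Call an energy on the node set $D$ *good* if the identity map minimizes it. Let $A$ be the set of maps $D\to D$ that minimize every good energy. Good energies share a minimizer, so some finite sum $\Phi$ of them has exactly $A$ as its $D$-valued minimizers. Shift $\Phi$ to have minimum zero.

Fix $a\in D$. By minimality of $D$, some energy $E$ uses $a$ in every $D$-valued minimizer. If $y$ is one of these, then $\pi\mapsto E(\pi\circ y)$ is good, so every $\pi\in A$ has $a$ in its image. Thus $A$ consists of permutations. For $\pi\in A$, the energy $\pi'\mapsto\Phi(\pi'\circ\pi)$ is good, so $A$ is a group.

Given a template $f$ and a tuple $t$ over $D$, let $\pi$ minimize $f(\pi\circ t)$ over $A$. For small $\delta>0$, the energy $\pi'\mapsto\Phi(\pi')+\delta f(\pi'\circ\pi\circ t)$ is good. Hence $f$ is constant on the $A$-orbit of $t$. □

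Let $\Phi_a(\pi,z)$ denote $\Phi$ evaluated at $\pi$ with its value at $a$ replaced by $z$. For $\pi\in A$, this vanishes only at $z=\pi(a)$, because any other choice gives a non-injective map. In particular, $u_a\triangleq\Phi_a(\mathrm{id},\cdot)$ is expressible and has the unique minimizer $a$.

**Lemma 2.** *Let $(s,t)$ and $(c,d)$ be active pairs. Suppose an expressible $g$ satisfies*
$$g(t,c)-g(t,d)-g(s,c)+g(s,d)>0. \tag{1}$$
*Then some expressible function equals $0$ at $(s,c)$ and $(t,d)$, equals $1$ at $(s,d)$ and $(t,c)$, and is positive elsewhere. In particular, $(s,t)\sim(c,d)$.*

*Proof.* Using constants and nonnegative multiples of $u_s,u_t,u_c,u_d$, we can add any sum of unary functions to $g$ on $\{s,t\}\times\{c,d\}$. The left side of (1) is the only invariant of such changes, so after scaling we obtain the four required values. Then add large multiples of the unary functions minimized on $\{s,t\}$ and $\{c,d\}$, shifted to have minimum zero. □

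## 5. Stability Bounds

The following classification is our main theorem.

**Theorem 1.** *For every template set $\mathcal T$ and every sufficiently large $\Delta$, there are $c,C>0$ such that the following holds whenever $n\ge C$ and $1/n\le\epsilon\le c$.*

1. *If $\mathcal T$ is decoupled, then $\beta^*_\Delta(n,\epsilon)\le C$.*
2. *If $\mathcal T$ is aligned, then $c/\epsilon\le\beta^*_\Delta(n,\epsilon)\le C/\epsilon$.*
3. *If $\mathcal T$ is frustrated, then $\sqrt{n/\epsilon}\,/(\ln n)^C\le\beta^*_\Delta(n,\epsilon)\le C\sqrt{n/\epsilon}$.*

For rational templates, rational weights suffice in Section 4, since a set of minimizers is prescribed by rational linear conditions on the weights. Frustration is then condition (MC) of Thapper & Živný (2016), applied to the core with constants. They prove that MAP inference is NP-hard under this condition, and that otherwise the linear programming relaxation over $D$ is exact. Thus, unless P = NP, *stability independent of $n$ is possible at every accuracy exactly when MAP inference is tractable*. Our proof does not use their theorem.

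For example, submodular potentials on any finite lattice are not frustrated, and attractive Ising models with fields are aligned. Ising models with repulsive edges are frustrated.

### 5.1. Upper Bounds

The upper bound in case 3 is the strong convexity argument of London et al. (2013). Let $h(x)$ minimize $E_x(\mu)+\frac\kappa2\|\mu\|_2^2$ over $\mathcal M$, with $\kappa=2\epsilon/(\Delta+1)$. Since $\|\mu\|_2^2\le(\Delta+1)n$, this map is $\epsilon$-accurate. If $x,x'$ differ in one coordinate, adding the two strong convexity inequalities gives
$$\kappa\|h(x)-h(x')\|_2^2\le(E_x-E_{x'})\big(h(x')-h(x)\big)\le1 .$$
The vectors have $O(n)$ coordinates, so Cauchy–Schwarz gives stability $O(\sqrt{n/\epsilon})$.

For the other cases, we construct finitely many height functions on the labels. When the optimum switches between two labelings, all affected nodes move in the same direction in each height.

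**Lemma 3.** *If $\mathcal T$ is not frustrated, there are expressible unary functions $\alpha_j,\alpha_j'$, for $j\in[J]$, whose differences $\psi_j\triangleq\alpha_j-\alpha_j'$ have the following property. Suppose an expressible function has exactly two minimizers $y,y'$, and let $S\triangleq\{v:y_v\ne y'_v\}$. Then:*

*(i) for each $j$, the sign of $\psi_j(y'_v)-\psi_j(y_v)$ is the same for all $v\in S$;*

*(ii) if $|S|\ge2$, this sign is nonzero for some $j$.*

*Proof.* Let $\mathcal C_1,\dots,\mathcal C_J$ be the classes of $\sim$. Fix $j$ and $(c,d)\in\mathcal C_j$. For each $(a,b)\in\mathcal C_j$, let $g_{ab}$ witness $(a,b)\sim(c,d)$. Define
$$\alpha_j\triangleq\sum_{(a,b)\in\mathcal C_j}g_{ab}(\cdot,c),\qquad\alpha'_j\triangleq\sum_{(a,b)\in\mathcal C_j}g_{ab}(\cdot,d).$$
For an active pair $(s,t)$, the difference $\psi_j(t)-\psi_j(s)$ is the sum of the left side of (1) over the functions $g_{ab}$. By Lemma 2, a positive term forces $(s,t)\in\mathcal C_j$, and a negative term forces $(t,s)\in\mathcal C_j$. Without frustration, these cannot both hold. Moreover, if $(s,t)\in\mathcal C_j$, the term for $g_{st}$ is positive.

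Thus $\psi_j(t)-\psi_j(s)$ is positive if $(s,t)\in\mathcal C_j$, negative if $(t,s)\in\mathcal C_j$, and zero otherwise. Its sign depends only on the class of $(s,t)$.

If $|S|=1$, there is nothing to prove. Otherwise, minimizing over all but two nodes of $S$ shows that the pairs $(y_v,y'_v)$, for $v\in S$, lie in one class. Both claims follow. □

Draw $\theta_j$, for $j\in[J]$, and $\xi_{v,a}$, for $v\in[n]$ and $a\in D$, independently and uniformly from $[0,1]$. For $\tau>0$, define the *tilted MAP* labeling $\hat y(x)$ as the minimizer over $y\in D^n$ of
$$L_y\triangleq E_x(y)+\tau\sum_{v=1}^n\Big[\sum_{j=1}^J\big(\theta_j\alpha_j+(1-\theta_j)\alpha_j'\big)(y_v)+\sum_{a\in D}\xi_{v,a}u_a(y_v)\Big]. \tag{2}$$
Note that the parameters $\theta_j$ are shared by all nodes.

**Theorem 2.** *Suppose $\mathcal T$ is not frustrated. There is a constant $C$, depending only on $\mathcal T$, such that for every model and all inputs $x,x'$, the labeling $\hat y(x)$ is almost surely unique, $E_x(\hat y(x))\le\min E_x+C\tau n$, and*
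$$\mathbb E\,d_H(\hat y(x),\hat y(x'))\le\frac C\tau\|x-x'\|_1 .$$
*If $\mathcal T$ is decoupled and $x,x'$ differ in one coordinate, the left side is also at most $k^r$.*

*Proof.* The energy bound holds because the bracket in (2) is bounded. For the rest, we may assume that $x,x'$ differ only at a clique $q$, by $\delta>0$. Let $\lambda$ range between $x_q$ and $x'_q$, so that $(\lambda,\theta,\xi)$ ranges over a box of volume $\delta$. Each $L_y$ is affine on this box. At each point of the box, $y\mapsto L_y$ is expressible.

*Walls.* The $\xi$-gradient of $L_y$ is $\tau(u_a(y_v))_{v,a}$. Since $y$ is the unique minimizer of $y'\mapsto\sum_vu_{y_v}(y'_v)$, these gradients are distinct vertices of a polytope, and no three are collinear. Hence two labelings tie on a hyperplane, and three tie on a set of codimension two. For each fixed $\lambda$, ties have probability zero.

A *wall* $W$ is the set of points where two given labelings $y,y'$ are the only minimizers. Let $S_W$ be the set of nodes where they differ, and put
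$$\nu^W\triangleq\nabla L_y-\nabla L_{y'},\qquad m_W\triangleq\mathrm{area}(W)/\|\nu^W\|_2 .$$
The projection of $W$ along a coordinate $e$ has volume $|\nu^W_e|m_W$.

A *random $e$-line* crosses the box in direction $e$, with its other coordinates uniform. It hits $W$ with probability $|\nu_\lambda^W|m_W$ if $e=\lambda$, and $|\nu_e^W|m_W/\delta$ otherwise. Almost surely, it avoids all triple ties and lies in no tie hyperplane. The minimizer then changes exactly at the walls hit, and its slope $\partial_eL_y$ strictly decreases at each of them. Following a $\lambda$-line gives
$$\mathbb E\,d_H(\hat y(x),\hat y(x'))\le\sum_W|S_W|\,|\nu^W_\lambda|\,m_W,\qquad\text{where }\nu^W_\lambda=f_q(y_q)-f_q(y'_q). \tag{3}$$

If $\mathcal T$ is decoupled, every nonempty wall has $|S_W|=1$. The slope along a $\lambda$-line takes at most $k^r$ values, which proves the last claim.

*Changing direction.* Let $\mathcal E$ consist of the coordinates $\theta_j$ and the coordinates $\xi_{v,a}$ with $v\in q$. Let $\gamma>0$ bound from below every nonzero difference between two values of any one $\psi_j$ or $u_a$. Every nonempty wall with $\nu_\lambda^W\ne0$ satisfies
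$$|\nu^W_e|\ge\tau\gamma|S_W|\quad\text{for some }e\in\mathcal E .$$
If $|S_W|\ge2$, this follows from Lemma 3, with $e=\theta_j$. If $S_W=\{v\}$, then $v\in q$, and we take $e=\xi_{v,y_v}$. Therefore (3) is at most
$$\frac{\delta}{\tau\gamma}\sum_{e\in\mathcal E}\sum_W|\nu^W_\lambda|\,\frac{|\nu^W_e|m_W}{\delta}.$$
The inner sum is the expected total variation of $f_q(\hat y_q)$ along a random $e$-line.

Along a $\theta_j$-line, each wall strictly decreases $\sum_v\psi_j(\hat y_v)$. By Lemma 3(i), it strictly decreases $\psi_j$ at every node that changes. So each node changes fewer than $k$ times. Along a $\xi_{v,a}$-line, each wall strictly decreases $u_a(\hat y_v)$, so there are fewer than $k$ walls. In both cases, the total variation is at most $rk$. Since $|\mathcal E|\le J+rk$, the theorem follows. □

Let $h(x)$ be the marginals of $\hat y(x)$, with $\tau=\epsilon/C$. Then $h$ is $\epsilon$-accurate, and $\|h(x)-h(x')\|_1\le2(\Delta+1)\,\mathbb E\,d_H(\hat y(x),\hat y(x'))$. This gives the upper bounds in cases 1 and 2.

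### 5.2. Lower Bounds

Fix an active pair $(a,b)$, chosen with $(a,b)\sim(b,a)$ if $\mathcal T$ is frustrated, and identify it with $(0,1)$. Call a real function of Boolean variables *realizable* if it is the restriction of an expressible function.

All unary functions are realizable, using $u_a$ and $u_b$. Realizable functions are closed under minimization over Boolean variables, since we can penalize labels outside $\{a,b\}$. By Lemma 2, $\mathbb 1[z\ne z']$ is realizable. In the frustrated case, so is $\mathbb 1[z=z']$, and hence every quadratic. Then *every* function is realizable, because a large multiple of $zz'-2zz''-2z'z''+3z''$ enforces $z''=zz'$ (Rosenberg, 1975).

A *Boolean problem* is a sum $B_w(z)=\sum_ew_eg_e(z)$, where the terms $g_e$ come from a fixed finite set of realizable functions and each variable occurs in boundedly many terms. Its *size* is its number of variables plus its number of terms. The next lemma extracts a stable approximate solution of such a problem from stable marginals. It uses only optimal values, so it applies even when symmetry makes the node marginals uninformative.

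**Lemma 4.** *There is a constant $C_0$ with the following property. Let $B_w$ have size $M$, and let $V_0$ be a set of its variables. Let $n\ge C_0M$, $\Delta\ge C_0$ and $\beta>\beta^*_\Delta(n,\epsilon)$. Then there is a map $\rho$, from $0/1$ weight vectors to $\mathbb R^{V_0}$, with collective stability $C_0\beta$, such that whenever $w$, $z^*$, $\zeta$ and $\Lambda\ge1$ satisfy*
$$\|z_{V_0}-z^*\|_1\le\zeta+\Lambda\big(B_w(z)-\min B_w\big)\quad\text{for all }z, \tag{4}$$
*we have $\|\rho(w)-z^*\|_1\le\zeta+C_0\Lambda\epsilon n$.*

*Proof.* For each $v\in V_0$, add the terms $z_v$ and $1-z_v$ with weight one. This only shifts $B_w$. We construct energies $R_0$ and $R_e$, on disjoint sets of cliques, such that
$$\min_y\Big(R_0+\sum_ew_eR_e\Big)=\min_zB_w\quad\text{for all weights }w_e\in[0,2]. \tag{5}$$

First allow clamped nodes, and restrict labels to $D$. Let $R_e$ be an energy that realizes $g_e$, with its own auxiliary nodes. Let $R_0$ express a large constant penalty on each variable whose label is outside $\{a,b\}$. Since each variable occurs in boundedly many terms, (5) holds. By splitting clamped nodes, we may assume that each occurs just once.

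To remove the clamping, give each clamped node $i$ a *frame* $\pi_i$, which is a copy of the nodes of $\Phi$. If $i$ was clamped to $d$, replace it by the node $\pi_i(d)$. Join the frames by an expander, and add to $R_0$ the penalty
$$K\sum_i\Phi(\pi_i)+K\sum_{\text{edges }(i,i')}\ \sum_{d\in D}\Phi_d\big(\pi_i,\pi_{i'}(d)\big).$$
It vanishes when all frames equal the same element of $A$. Consider a $D$-valued minimizer, and let $\pi$ be its most frequent frame.

- If $\pi\notin A$, the penalty is at least $cK$ times the number of frames. Reset all frames to the identity.
- If $\pi\in A$ and $s$ frames differ from $\pi$, at least $s/2$ edges join unequal frames. Each such edge has a positive edge term or an endpoint outside $A$, so the penalty is at least $cKs$. Reset these $s$ frames to $\pi$.

Resetting one frame changes the rest of the energy by $O(1)$, independently of $K$. So, for a large constant $K$, some minimizer has all frames equal to one $\pi\in A$. Applying $\pi^{-1}$ to every label preserves the energy and restores the clamping. This proves (5).

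The model has $O(M)$ nodes, bounded degree and bounded weights. Pad it to $n$ nodes, and divide its weights by a constant to obtain an input $x(w)$. Let $h$ be $\epsilon$-accurate with stability $\beta$, and put $\mu=h(x(w))$. Define $\rho_v(w)\triangleq R_e(\mu)$, where $e$ is the added term $z_v$. Each $w_e$ affects $O(1)$ inputs, so $\rho$ has stability $O(\beta)$.

Now fix $s\in\{\pm1\}^{V_0}$, and obtain $w'$ by adding $s_v/\Lambda$ to the weight of each added term $z_v$. By (4),
$$\min B_{w'}\ge\min B_w+\big(\langle s,z^*\rangle-\zeta\big)/\Lambda .$$
Since $\mu$ is a mixture of labelings, (5) and accuracy give
$$\min B_{w'}\le\Big(R_0+\sum_ew'_eR_e\Big)(\mu)\le\min B_w+C_0\epsilon n+\langle s,\rho(w)\rangle/\Lambda .$$
Combine the two bounds and maximize $\langle s,z^*-\rho(w)\rangle$ over $s$. □

*Proof of the lower bound in case 2.* Take $P$ disjoint paths of $L=\lfloor c_1/\epsilon\rfloor$ variables. For small $c_1$, we can choose $P$ so that Lemma 4 applies and $PL\ge c_2n$, with $c_2$ independent of $c_1$. Put $\mathbb 1[z\ne z']$, with weight one, on every edge. Put the terms $z$ and $1-z$ on the first variable of each path. Let $V_0$ contain all variables.

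For $s\in\{0,1\}$, let $w^s$ activate the endpoint terms that vanish at $s$, and deactivate the others. Then (4) holds with $z^*=(s,\dots,s)$, $\zeta=0$ and $\Lambda=L$. So $\rho(w^s)$ is within $C_0c_1n\le PL/4$ of $z^*$, and $\|\rho(w^1)-\rho(w^0)\|_1\ge PL/2$. The two weight vectors differ in $2P$ coordinates. Hence $C_0\beta\ge L/4$. □

Comparing two inputs in this way cannot give a bound that grows with $n$. For case 3, we use a function that is robust to changing an $\epsilon$ fraction of its input, yet has no stable approximation.

Let $N$ be a power of two, and let $H$ be the $N\times N$ Walsh–Hadamard sign matrix. For $\sigma\in\{\pm1\}^N$, let $T_i(\sigma)\triangleq(N+(H\sigma)_i)/2$ count the agreements between $\sigma$ and row $i$. For an integer $\omega$, define
$$F_i(\sigma)\triangleq\lfloor T_i(\sigma)/\omega\rfloor\bmod2 .$$
Below, $\sigma$ is uniform, and $\sigma^j$ is $\sigma$ with coordinate $j$ flipped.

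**Lemma 5.** *Let $1\le t\le\omega\le\sqrt N/4$, with $t$ an integer.*

*(i) There is a function $b$ with $\mathbb E\,b(\sigma)\le4tN/\omega$ such that, for all $\sigma,\sigma'$,*
$$d_H(F(\sigma),F(\sigma'))\le b(\sigma)+N\,d_H(\sigma,\sigma')/t^2 .$$

*(ii) For every $i$ and every $g:\{\pm1\}^N\to\mathbb R$,*
$$\sum_j\mathbb E|g(\sigma)-g(\sigma^j)|\ge\frac N\omega\Big(\frac34-2\,\mathbb E|g-F_i|\Big).$$

*Proof.* Each $T_i$ has the binomial law $(p_l)$, which is unimodal with maximum at most $1/\sqrt N$.

(i) Let $b(\sigma)$ count the $i$ for which $T_i\bmod\omega$ lies in $[0,t)\cup[\omega-t,\omega)$. By unimodality, each residue has probability at most $1/\omega+2/\sqrt N\le2/\omega$. Any other $F_i$ changes only if $T_i$ changes by at least $t$. Orthogonality gives $\sum_i(T_i(\sigma)-T_i(\sigma'))^2=N\,d_H(\sigma,\sigma')$, which proves the claim.

(ii) Let $G_l\triangleq\mathbb E[g\mid T_i=l]$ and $\varphi_l\triangleq\lfloor l/\omega\rfloor\bmod2$. For $0\le s\le N-\omega$,
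$$1\le|G_s-\varphi_s|+|G_{s+\omega}-\varphi_{s+\omega}|+\sum_{l=s}^{s+\omega-1}|G_{l+1}-G_l| .$$
Multiply by $\min(p_s,p_{s+\omega})$ and sum over $s$. These multipliers total at least $1-\omega/\sqrt N\ge3/4$, since a unit shift moves the law by $\max_lp_l$ in total variation. By unimodality and Jensen's inequality,
$$\frac34\le2\,\mathbb E|g-F_i|+\omega\sum_l\min(p_l,p_{l+1})|G_{l+1}-G_l| .$$
Averaging over the cube edges between consecutive levels of $T_i$ gives
$$\sum_j\mathbb E|g(\sigma)-g(\sigma^j)|\ge2\sum_l(N-l)p_l|G_{l+1}-G_l| .$$
Finally, $(N-l)p_l=(l+1)p_{l+1}\ge\frac N2\min(p_l,p_{l+1})$. □

To make a model compute $F$, we use the quasilinear assignment testers of Dinur (2007), which build on Ben-Sasson & Sudan (2008); see also Goldreich & Meir (2007).

**Theorem 3** (Dinur). *There are absolute constants $c,C>0$ such that every satisfiable Boolean circuit of size $s\ge C$, with $\ell\le s$ input bits, has a list of at most $s(\ln s)^C$ constraints with the following properties. Each constraint involves at most $C$ input or auxiliary bits. Every accepted input extends to an assignment that satisfies all constraints. Every assignment whose input is at Hamming distance $d$ from the accepted set violates at least a fraction $cd/\ell$ of them.*

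*Proof of the lower bound in case 3.* By the fast Hadamard transform, a circuit of size $O(N\ln^3N)$ accepts exactly the pairs $(\sigma,F(\sigma))$. Choose $m=\lceil(\ln n)^C\rceil$ so that, for every $N\le n$, Theorem 3 gives at most $mN$ constraints. Choose a power of two $N$ with $c_1n/2<mN\le c_1n$. Repeat the list until it has between $mN$ and $2mN$ constraints.

We apply the expander replacement of Papadimitriou & Yannakakis (1991). Replace each variable by one copy per occurrence, and give each of the $2N$ circuit inputs $m$ extra copies. The Boolean problem has three kinds of terms:

- the violation indicator of each constraint;
- $\mathbb 1[z\ne z']$ on the edges of an expander joining the copies of each variable;
- the indicators of both values, on every extra copy of a bit of $\sigma$.

The weight vector $w(\sigma)$ activates all terms of the first two kinds, and those of the third kind that penalize disagreement with $\sigma$. Then $\min B_{w(\sigma)}=0$, and flipping one $\sigma_j$ changes $2m$ weights. Let $V_0$ consist of the $mN$ extra copies of the bits that represent $F$. Let $z^*(\sigma)$ repeat each $F_i(\sigma)$ $m$ times. The problem has size $O(mN)$, so Lemma 4 applies when $c_1$ is small.

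Consider any $z$, and let $B=B_{w(\sigma)}(z)$. Decode each variable by majority. By expansion, at most $B$ copies disagree with their majority. So the decoded assignment violates at most $2B$ constraints, and it disagrees with $\sigma$ in at most $2B/m$ places. By Theorem 3, its circuit input is within $O(B/m)$ of some pair $(\sigma',F(\sigma'))$. Thus $d_H(\sigma,\sigma')=O(B/m)$ and $\|z_{V_0}-z^*(\sigma')\|_1=O(B)$. Lemma 5(i) now gives
$$\|z_{V_0}-z^*(\sigma)\|_1\le m\,b(\sigma)+C(N/t^2)B .$$
This is (4). Writing $\rho(\sigma)$ for $\rho(w(\sigma))$, we obtain
$$\mathbb E\|\rho(\sigma)-z^*(\sigma)\|_1\le\frac{4t}{\omega}mN+\frac{CN\epsilon n}{t^2}\le\frac{mN}4, \tag{6}$$
where we take $\omega=32t$ and $t=\lceil C_1\sqrt{\epsilon N}\rceil$, with $C_1$ large. The condition $\omega\le\sqrt N/4$ holds for small $\epsilon$ and large $n$.

Summing Lemma 5(ii) over the $mN$ coordinates of $\rho$ yields
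$$\frac{mN^2}{4\omega}\le\sum_{j=1}^N\mathbb E\|\rho(\sigma)-\rho(\sigma^j)\|_1\le2mN\,C_0\beta .$$
Hence $\beta\ge c\min(N,\sqrt{N/\epsilon})\ge c(N/n)\sqrt{n/\epsilon}$, using $\epsilon\ge1/n$. Since $n/N=O(m)$, this completes the proof of Theorem 1. □

## 6. Relaxed Inference

Approximate inference often uses the *local polytope*, which requires only that each clique distribution agree with the distributions of its nodes. Define $\beta^{\mathrm{loc}}_\Delta(n,\epsilon)$ as in Definition 1, with outputs in the local polytope and accuracy measured against the relaxed optimum.

**Theorem 4.** *For every $\mathcal T$ and $\Delta$, and all $\epsilon\le1$, we have $\beta^{\mathrm{loc}}_\Delta(n,\epsilon)\le e^{C/\epsilon}$. For some $\mathcal T$ and $\Delta$, all small $\epsilon$ and all $n\ge n_0(\epsilon)$,*
$$\beta^{\mathrm{loc}}_\Delta(n,\epsilon)\ge\exp\Big(\frac{c}{\epsilon\ln(1/\epsilon)}\Big).$$

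*Proof of the upper bound.* Write the local polytope as the set where $\Gamma\mu=0$ in a product of simplices. Any $\mu$ in this product can be repaired clique by clique, by maximally coupling each coordinate to its node distribution. This costs at most $\|\Gamma\mu\|_1$ in energy.

Run the projected extragradient method on $E_x(\mu)+\langle\chi,\Gamma\mu\rangle$, with $\|\chi\|_\infty\le1$, using a starting point and step size independent of $x$. After $T$ steps, the averaged iterate has duality gap $O(\|\Gamma\|R^2/T)$, where $R$ is the Euclidean diameter of the domain (Nemirovski, 2004). Here $\|\Gamma\|=O(1)$ and $R^2=O(n)$. So the repaired average is $\epsilon$-accurate for some $T=O(1/\epsilon)$. Every step is local, so one input affects only the $e^{O(T)}$ distributions within distance $O(T)$ of it. □

*Proof of the lower bound.* Use labels $\pm1$. The templates are the two unary indicators, $\mathbb 1[y=y']$, $\mathbb 1[y\ne y']$, and the *gate* $|2y_0+y_1-y_2-y_3-y_4|/6$.

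Let $U$ be the orthogonal $4\times4$ matrix with $-1/2$ on the diagonal and $1/2$ elsewhere. Suppose the gate's nodes have means $a_0$ and $a\in\mathbb R^4$. By Jensen's inequality, its relaxed cost is at least $|a_0-(Ua)_1|/3$. The zeros of the gate project to plus or minus four orthogonal vectors of length 2, whose convex hull contains the unit ball. So cost zero is attainable when $\|a\|_2\le1$ and $a_0=(Ua)_1$. Permuting the arguments gives the other rows of $U$.

Build layers $0,\dots,T$, each indexed by $[4]^T$. The gates of layer $l$ implement the map $U_l$ that applies $U$ along the $l$th index. Take as many disjoint copies as fit in $n$ nodes, including the auxiliary nodes below. Let $N$ be the total size of a layer, so that $n=O(TN)$.

Fix $T_0\le T$ and put $\eta=4^{-T_0}$. Define a target $t_0$ for layer 0. It has independent uniform signs $\sigma_j$ at the $\eta N$ positions whose first $T_0$ indices equal 1, and is zero elsewhere. At each signed position, attach both unary templates, and let the input activate the one that vanishes at $\sigma_j$. Join each zero position to an auxiliary node by both pair templates. Their total relaxed cost is at least the absolute mean of that position, and can vanish when the mean is zero. All gates and pair cliques have weight one.

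Let $t_l=U_lt_{l-1}$. In layers $l\le T_0$, each gate receives at most one nonzero target, of modulus at most one. For $l\ge T_0$, each entry of $t_l$ is a Rademacher sum of variance $\eta$. By Hoeffding's inequality, we can choose $\eta=\Theta(1/\ln(1/\epsilon))$ so that each such entry $t$ satisfies
$$\mathbb P\{|t|>1/2\}\le\epsilon,\qquad\mathbb E\big[|t|\,\mathbb 1[|t|>1]\big]\le\epsilon .$$
Using the targets, clipped to $[-1,1]$, as node means shows that the expected relaxed optimum is at most $4\epsilon TN$.

Let $a_l$ be the means in layer $l$ returned by an $\epsilon$-accurate map with stability $\beta$. Put $e_0=a_0-t_0$ and $e_l=a_l-U_la_{l-1}$. These errors have entries of modulus at most 3, and the cost bounds give $\mathbb E\sum_l\|e_l\|_1\le C\epsilon TN$. By orthogonality,
$$\mathbb E\langle a_T,t_T\rangle=\eta N+\sum_{l=0}^T\mathbb E\langle e_l,t_l\rangle\ge\eta N-C\epsilon TN\ge\eta N/2$$
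for $T=\lfloor c\eta/\epsilon\rfloor$, which exceeds $T_0$ when $\epsilon$ is small.

On the other hand, $t_T=\sum_j\sigma_jv_j$ for fixed vectors with $\|v_j\|_\infty=2^{-T}$. Flipping $\sigma_j$ changes two inputs, so
$$\mathbb E\big[\sigma_j\langle a_T,v_j\rangle\big]=\tfrac12\mathbb E\big[\sigma_j\langle a_T(\sigma)-a_T(\sigma^j),v_j\rangle\big]\le2^{-T}\beta .$$
Summing over the $\eta N$ signs gives $\beta\ge2^{T-1}$. □

## 7. Application

We now return to collective classification from one example. Let $Z_i=(X_i,Y_i)$, for $i\in[n]$, take values in a finite set. Their dependency matrix $\Theta$ is upper triangular with unit diagonal. For $i<j$, its entry is the largest total variation distance between the laws of $Z_{j:n}$ given two values of $Z_{1:i}$ that differ only at $i$. Kontorovich & Ramanan (2008) prove that, if changing one coordinate changes $g$ by at most $b$, then
$$\mathbb P\{|g(Z)-\mathbb Eg(Z)|\ge t\}\le2\exp\big(-t^2/(2nb^2\|\Theta\|_\infty^2)\big). \tag{7}$$

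Fix a model of degree at most $\Delta$, with clique features $\phi_q(X_q)\in[0,1]^d$. For $w$ in the probability simplex of $\mathbb R^d$, set $x_q=\langle w,\phi_q(X_q)\rangle$. Let $h_w$ return the node marginals of $\epsilon$-accurate tilted MAP. Let $L(h_w,Z)$ be the average over nodes of a $[0,1]$-valued loss that is 1-Lipschitz, in 1-norm, in the predicted marginal.

**Corollary 1.** *Suppose $\mathcal T$ is not frustrated, $n\ge2$ and $\epsilon\le1$. With probability at least $1-\delta$, every $w$ satisfies*
$$|L(h_w,Z)-\mathbb EL(h_w,Z)|\le\frac{C\|\Theta\|_\infty}{\epsilon}\sqrt{\frac{d\ln n+\ln(2/\delta)}n}.$$

*Proof.* By Theorem 2, changing one $Z_i$ changes $L$ by at most $C/(\epsilon n)$. The same theorem shows that $L$ is $(C/\epsilon)$-Lipschitz in $w$, in 1-norm. Apply (7) and a union bound over a $(1/n)$-net of the simplex, of size at most $(3n)^d$. □

For frustrated templates, the obstruction extends to all approximations of exact marginal inference, whether or not they are consistent marginals.

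**Corollary 2.** *Suppose $\mathcal T$ is frustrated. There are constants $c,C,K$ and, for all large $n$, a model of bounded degree with the following property. Let $\mu(x)$ be the marginals of the distribution proportional to $e^{-KE_x}$. Any map $h$ with $\sup_x\|h(x)-\mu(x)\|_1\le cn$ has collective stability at least $\sqrt n/(\ln n)^C$. For Ising models with fields and repulsive edges, this holds for the node marginals alone.*

*Proof.* The entropy is at most $n\ln k$, so $\mu$ is $((\ln k)/K)$-accurate. Take $K$ large, and repeat the proof of case 3, defining $\rho$ from $h$ in place of $\mu$. The error in (6) grows by $O(cn)$, which is at most $mN/16$ for small $c$. This costs a factor of two in the final bound. In the Ising case, a field realizes each term $z_v$, so $\rho$ depends only on node marginals. □

## 8. Discussion

We have classified finite template sets by the collective stability that accurate inference can attain. Without frustration, a shared random tilt gives the optimal order, independent of the size of the graph, and yields generalization from one example. With frustration, strong convexity is already nearly optimal, and the term $\beta/\sqrt n$ cannot decay polynomially in the worst case. This limits arguments based on uniform collective stability; it does not show that learning is impossible.

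Two quantitative gaps remain. The polylogarithmic factor in Theorem 1 comes from the sizes of the Hadamard circuit and its assignment tester. The exponents in Theorem 4 differ by a factor of $\ln(1/\epsilon)$. Our lower bounds also use specially built graphs, and we do not know the optimal stability of frustrated models on random regular graphs.
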